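# A Short Proof of the Reduction Theorem for Optimal Multiple Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmona and Dayanik proved that a perpetual multiple-stopping problem with a constant refracting time reduces to a sequence of ordinary stopping problems with right-continuous rewards. They assume a nonnegative right-continuous adapted reward with finite one-stop value, and a filtration satisfying the usual conditions. We give a short proof under the same assumptions. It uses no induction on the number of rights, no theory of Snell envelopes, no optional sampling, and no uniform integrability. For discounted nonnegative rewards of a regular linear diffusion with natural boundaries, we also derive their concave-majorant formula for the value directly, without using the reduction.

*Key words:* optimal multiple stopping; refracting time; Snell envelope; linear diffusion.

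**1. Introduction.** Our aim is to simplify the proof of the theorem on which the pricing of swing options and similar contracts rests. The holder of such a contract may collect a reward $n$ times, but must wait at least $\delta$ units of time between exercises. The theorem says that the contract is worth as much as an ordinary American option whose payoff is the current reward plus the value of the remaining rights. It also says that this payoff is again a right-continuous process, so that classical stopping theory applies to it. The second assertion is the hard one.

In discrete time the reduction goes back to Haggstrom [10]. Carmona and Touzi [4] obtain it for continuous rewards, under conditions on moments and on the filtration. Carmona and Dayanik remove these conditions in the key result of their paper [3, Propositions 3.1 and 3.2, Remark 3.1], and this is the result we reprove in full. They argue by induction on $n$. Each step (i) invokes the existence of a càdlàg Snell envelope from Karatzas and Shreve [13, Appendix D], (ii) uses optional sampling to show that the value of the remaining rights has a right-continuous mean, (iii) applies the modification theorem for supermartingales, and (iv) identifies the modification at stopping times by two more passages to the limit, again based on optional sampling.

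Christensen et al. [6] allow random waiting times when the reward has an integrable supremum, and they refer to [3] for step (iv). Kobylanski et al. [14] give a short reduction in which the new reward is a family of random variables. They turn that family into a process separately, under further regularity assumptions. One could instead appeal to the aggregation theory of Dellacherie and Lenglart [8], but the difficulty then lies inside the cited theorem. Finite horizons are treated by Bender [2], and in Markovian models by Ano [1] and Regragui et al. [15]. The last two papers also apply Snell-envelope theory at each level of an induction.

Here we keep the standard pasting argument for the dynamic-programming equation, and replace (i)–(iv) and the induction by two observations. First, the waiting constraint can be moved from the set of strategies into the reward. The value of the remaining rights is then a supremum over one fixed family of right-continuous processes. Second, any reward divided by the value has conditional mean at most one, and Fatou's lemma preserves this bound in the limit. The only result we need from martingale theory is that supermartingales have one-sided limits along the rationals.

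Several ingredients are borrowed. Regularizing along the rationals and rounding stopping times upwards are classical devices of Doob. Postponing a stopping time by taking a maximum appears in [13] and [14, Proposition 1.5], and for vectors of stopping times in [6, Proposition 2.4]. Our contribution is to apply these devices directly to the delayed value and to finish by division.

The paper is arranged as follows. In §2 we state the two facts that the proof uses, and in §3 we prove the reduction. In §4 we give an independent short derivation of the solution for linear diffusions [3, Propositions 5.2 and 5.4], and §5 contains an example.

**2. Essential suprema and supermartingales: A short review.** Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $\{\mathcal F_t\}_{t\ge0}$ satisfying the usual conditions, and put $\mathcal F_\infty=\sigma(\bigcup_t\mathcal F_t)$. Write $\mathcal S$ for the set of $[0,\infty]$-valued stopping times, and $\mathcal S_\sigma=\{\tau\in\mathcal S:\tau\ge\sigma\}$. Relations between random variables are understood almost surely. Besides elementary properties of stopping times and conditional expectations, we use the following.

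**M.1.** If a nonempty family of nonnegative random variables is closed under pairwise maxima, then some sequence in the family increases to its essential supremum [13, Appendix A].

**M.2.** Let $\{W(t)\}_{t\ge0}$ be a nonnegative supermartingale, with no assumption on its paths. Outside one null set, the limit
$$G(t)=\lim_{q\to t,\ q>t,\ q\in\mathbb Q}W(q)$$
exists and is finite for all $t\ge0$, and $t\mapsto G(t)$ is càdlàg. This is the usual consequence of the upcrossing inequality [12, Proposition 1.3.14].

Note that M.2 does not assert that $G$ agrees with $W$, even at a fixed time.

**3. The general multiple-stopping problem.** Let $\{Y(t)\}_{t\ge0}$ be nonnegative, adapted, and right-continuous. Let $Y(\infty)$ be any nonnegative $\mathcal F_\infty$-measurable random variable. This covers both conventions in [3], namely $\limsup_{t\to\infty}Y(t)$ and $0$. Assume that
$$v=\sup_{\tau\in\mathcal S}\mathbb E\,Y(\tau)<\infty .$$

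Fix $\delta>0$. For $\sigma\in\mathcal S$, let $\mathcal S^n_\sigma$ be the set of vectors $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ of stopping times with $\tau_1\ge\sigma$ and $\tau_{i+1}\ge\tau_i+\delta$ for $i<n$. Define
$$R(\boldsymbol\tau)=\sum_{i=1}^nY(\tau_i),\qquad Z_n(\sigma)=\operatorname*{ess\,sup}_{\boldsymbol\tau\in\mathcal S^n_\sigma}\mathbb E[R(\boldsymbol\tau)\mid\mathcal F_\sigma].$$
For $n=0$ the only strategy is the empty one, and $Z_0=0$. The next two statements are standard.

**Lemma 3.1.** *For $n\ge0$ and stopping times $\rho\le\sigma$, we have $\mathbb E Z_n(\sigma)\le nv$ and*
$$\mathbb E[Z_n(\sigma)\mid\mathcal F_\rho]=\operatorname*{ess\,sup}_{\boldsymbol\tau\in\mathcal S^n_\sigma}\mathbb E[R(\boldsymbol\tau)\mid\mathcal F_\rho].\tag{1}$$

*Proof.* The tower property gives "$\ge$". Given $\boldsymbol\tau,\boldsymbol\tau'\in\mathcal S^n_\sigma$, follow $\boldsymbol\tau$ on the event $\{\mathbb E[R(\boldsymbol\tau)\mid\mathcal F_\sigma]\ge\mathbb E[R(\boldsymbol\tau')\mid\mathcal F_\sigma]\}$ and $\boldsymbol\tau'$ elsewhere. The event belongs to $\mathcal F_\sigma$, so this strategy belongs to $\mathcal S^n_\sigma$, and its conditional reward is the larger of the two. By M.1, there are $\boldsymbol\tau^k\in\mathcal S^n_\sigma$ with $\mathbb E[R(\boldsymbol\tau^k)\mid\mathcal F_\sigma]\uparrow Z_n(\sigma)$. Monotone convergence gives both "$\le$" and the bound $nv$. ∎

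**Proposition 3.1.** *For $n\ge0$ and $\sigma\in\mathcal S$,*
$$Z_{n+1}(\sigma)=\operatorname*{ess\,sup}_{\rho\in\mathcal S_\sigma}\mathbb E[Y(\rho)+Z_n(\rho+\delta)\mid\mathcal F_\sigma].\tag{2}$$

*Proof.* The elements of $\mathcal S^{n+1}_\sigma$ are the pairs $(\rho,\boldsymbol\tau)$ with $\rho\in\mathcal S_\sigma$ and $\boldsymbol\tau\in\mathcal S^n_{\rho+\delta}$. Take the essential supremum first over $\boldsymbol\tau$, using (1), and then over $\rho$. ∎

We now come to the reduction theorem.

**Proposition 3.2** (Carmona and Dayanik). *Under the assumptions of this section, for every $n\ge0$ there are nonnegative càdlàg supermartingales $Z_n^r$ and $\bar Z_n^r$, defined also at $t=\infty$, such that for every $\sigma\in\mathcal S$*
$$Z^r_n(\sigma)=Z_n(\sigma),\qquad \bar Z^r_n(\sigma)=\mathbb E[Z_n(\sigma+\delta)\mid\mathcal F_\sigma].\tag{3}$$
*The process $Y_{n+1}=Y+\bar Z_n^r$ is adapted and right-continuous, it is càdlàg if $Y$ is, and*
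$$Z_{n+1}(\sigma)=\operatorname*{ess\,sup}_{\rho\in\mathcal S_\sigma}\mathbb E[Y_{n+1}(\rho)\mid\mathcal F_\sigma],\qquad\sigma\in\mathcal S.\tag{4}$$

*Remark 3.1.* For constant $\sigma$, (3) says that $\bar Z_n^r$ is a modification of $t\mapsto\mathbb E[Z_n(t+\delta)\mid\mathcal F_t]$. Together, (3) and (4) say that $Z^r_{n+1}$ is the Snell envelope of $Y_{n+1}$. Thus the existence of that envelope is part of the conclusion.

*Proof of Proposition 3.2.* Fix $n$ and $d\in\{0,\delta\}$, and put
$$W(\sigma)=\mathbb E[Z_n(\sigma+d)\mid\mathcal F_\sigma],\qquad\sigma\in\mathcal S.$$
It suffices to find a nonnegative càdlàg supermartingale $G$ with $G(\sigma)=W(\sigma)$ for every $\sigma$. The two values of $d$ then give (3), and the tower property turns (2) into (4).

If $\rho\le\sigma$, then $\mathcal S^n_{\sigma+d}\subseteq\mathcal S^n_{\rho+d}$, so (1) gives
$$\mathbb E[W(\sigma)\mid\mathcal F_\rho]\le W(\rho).\tag{5}$$
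In particular, $\{W(t)\}_{t\ge0}$ is a nonnegative supermartingale. Let $G$ be its right limit from M.2, set to zero on the exceptional null set, and put $G(\infty)=W(\infty)$. By the usual conditions $G$ is adapted. Since it is also càdlàg, $G(\sigma)$ is $\mathcal F_\sigma$-measurable.

*Moving the constraint into the reward.* For $\boldsymbol\tau\in\mathcal S^n_0$, define the right-continuous, generally nonadapted process
$$R_{\boldsymbol\tau}(t)=\sum_{i=1}^nY\big(\tau_i\vee(t+d+(i-1)\delta)\big),\qquad t\in[0,\infty].$$
The postponed times $\tau_i\vee(\sigma+d+(i-1)\delta)$ form a strategy in $\mathcal S^n_{\sigma+d}$, and a strategy already in that set is left unchanged. Hence (1) gives
$$W(\sigma)=\operatorname*{ess\,sup}_{\boldsymbol\tau\in\mathcal S^n_0}\mathbb E[R_{\boldsymbol\tau}(\sigma)\mid\mathcal F_\sigma].\tag{6}$$
For a constant $q\in[0,\infty]$, we have $\mathbb E[R_{\boldsymbol\tau}(\sigma)\mid\mathcal F_\sigma]=\mathbb E[R_{\boldsymbol\tau}(q)\mid\mathcal F_q]$ on $\{\sigma=q\}$. The index set in (6) does not depend on $\sigma$, so $W(\sigma)=W(q)$ on that event.

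Now fix $\sigma$, and let $\sigma_k=(\lfloor k\sigma\rfloor+1)/k$, with $\sigma_k=\infty$ on $\{\sigma=\infty\}$. On $\{\sigma<\infty\}$ these stopping times are rational, exceed $\sigma$, and tend to $\sigma$. Applying the last observation to each of their countably many values, we obtain
$$W(\sigma_k)\to G(\sigma).$$
By right-continuity, we also have $R_{\boldsymbol\tau}(\sigma_k)\to R_{\boldsymbol\tau}(\sigma)$.

*Two applications of Fatou's lemma.* By (5),
$$G(\sigma)=\mathbb E[G(\sigma)\mid\mathcal F_\sigma]\le\liminf_k\mathbb E[W(\sigma_k)\mid\mathcal F_\sigma]\le W(\sigma).$$
Conversely, for $\varepsilon>0$ and $\boldsymbol\tau\in\mathcal S^n_0$,
$$\frac{\mathbb E[R_{\boldsymbol\tau}(\sigma)\mid\mathcal F_\sigma]}{\varepsilon+G(\sigma)}
=\mathbb E\Big[\frac{R_{\boldsymbol\tau}(\sigma)}{\varepsilon+G(\sigma)}\,\Big|\,\mathcal F_\sigma\Big]
\le\liminf_k\mathbb E\Big[\frac{R_{\boldsymbol\tau}(\sigma_k)}{\varepsilon+W(\sigma_k)}\,\Big|\,\mathcal F_\sigma\Big]\le1 .$$
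The last inequality follows by conditioning first on $\mathcal F_{\sigma_k}$ and using (6) at $\sigma_k$. Taking the essential supremum over $\boldsymbol\tau$ yields $W(\sigma)\le\varepsilon+G(\sigma)$. Letting $\varepsilon\downarrow0$, we conclude that $G(\sigma)=W(\sigma)$. Finally, $G$ is a supermartingale by (5). ∎

**4. The case of linear diffusions.** Carmona and Dayanik reach their formula for diffusions through the reduction theorem, the theory of excessive functions, and the one-stop solution of Dayanik and Karatzas [7]. We show that all three can be bypassed, and take only notation from §3. The concavity argument below is that of Dynkin and Yushkevich [9] and of [7], applied directly to the $n$-stop value. For the use of infima of harmonic functions, see also Christensen and Irle [5]. The one additional step is to prolong the refracting period until the diffusion meets a fine grid, which avoids measurable selection.

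Let $X$ be a regular diffusion on $I=(a,b)$ with natural boundaries, equipped with its augmented natural filtration and shift operators $\theta_t$. Let $\beta>0$, and read every expression $e^{-\beta\tau}f(X_\tau)$ as zero on $\{\tau=\infty\}$. Fix $c\in I$, write $T_y$ for the hitting time of $y$, and set
$$(\psi(x),\varphi(x))=\begin{cases}\big(\mathbb E_xe^{-\beta T_c},\ 1/\mathbb E_ce^{-\beta T_x}\big),&x\le c,\\[2pt] \big(1/\mathbb E_ce^{-\beta T_x},\ \mathbb E_xe^{-\beta T_c}\big),&x>c.\end{cases}$$
We use three classical facts; see [11, Chapters 3–4] and [16, §§V.45–50].

**D.1.** The functions $\psi,\varphi$ are positive and continuous, and $F=\psi/\varphi$ is an increasing homeomorphism of $I$ onto $(0,\infty)$.

**D.2.** The processes $e^{-\beta t}\psi(X_t)$ and $e^{-\beta t}\varphi(X_t)$ are local martingales.

**D.3.** Almost surely, $X$ immediately visits both sides of its starting point, and it leaves each compact subinterval of $I$ in finite time.

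Let $\mathcal C$ be the class of functions $U:I\to[0,\infty)$ for which $(U/\varphi)\circ F^{-1}$ is concave on $(0,\infty)$. Its members are continuous.

**Lemma 4.1.** *Let $U:I\to[0,\infty)$.*

*(i) Suppose that $U(x)\ge\mathbb E_xe^{-\beta T}U(X_T)$ whenever $l<x<r$ are in $I$ and $T=T_l\wedge T_r$. Then $U\in\mathcal C$.*

*(ii) If $U\in\mathcal C$, then $\mathbb E_xe^{-\beta\tau}U(X_\tau)\le\mathbb E_xe^{-\beta\sigma}U(X_\sigma)$ for all $x\in I$ and all stopping times $\sigma\le\tau$.*

*Proof.* (i) For $y\in\{l,r\}$, put $p_y=\mathbb E_x[e^{-\beta T};X_T=y]\,\varphi(y)/\varphi(x)$. The processes in D.2 are bounded up to time $T$. Stopping them at $T$ gives $p_l+p_r=1$ and $p_lF(l)+p_rF(r)=F(x)$. The hypothesis reads
$$(U/\varphi)(x)\ge p_l\,(U/\varphi)(l)+p_r\,(U/\varphi)(r),$$
which is the required concavity.

(ii) A nonnegative concave function on $(0,\infty)$ is the infimum of supporting lines chosen at the rational points. These lines are nonnegative on $(0,\infty)$, so $U=\inf_j(A_j\psi+B_j\varphi)$ with $A_j,B_j\ge0$. Each process $e^{-\beta t}(A_j\psi+B_j\varphi)(X_t)$ is a nonnegative continuous supermartingale. By optional sampling,
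$$\mathbb E_x[e^{-\beta\tau}U(X_\tau)\mid\mathcal F_\sigma]\le e^{-\beta\sigma}(A_j\psi+B_j\varphi)(X_\sigma).$$
Take the infimum over $j$ and then expectations. ∎

Let $h:I\to[0,\infty)$ be Borel, take $Y(t)=e^{-\beta t}h(X_t)$, and put $V_n(x)=\sup_{\boldsymbol\tau\in\mathcal S^n_0}\mathbb E_xR(\boldsymbol\tau)$.

**Proposition 4.1.** *All the functions $V_n$ are finite if and only if $h\le K(\psi+\varphi)$ for some constant $K$. In that case, for every $n\ge0$, the function $V_{n+1}$ is the smallest member of $\mathcal C$ that majorizes*
$$h_{n+1}(x)=h(x)+\mathbb E_xe^{-\beta\delta}V_n(X_\delta),$$
*and*
$$V_{n+1}(x)=\sup_{\rho\in\mathcal S}\mathbb E_xe^{-\beta\rho}h_{n+1}(X_\rho).\tag{7}$$

*Remark 4.1.* Equivalently, for $n\ge1$, $(V_n/\varphi)\circ F^{-1}$ is the smallest nonnegative concave majorant of $(h_n/\varphi)\circ F^{-1}$. In [3] it is assumed that $h(X_t)\to h(X_0)$ as $t\downarrow0$, which by D.3 makes $h$ continuous. By D.1, our finiteness condition is then equivalent to the one in [3], namely $\limsup_{x\downarrow a}h/\varphi<\infty$ and $\limsup_{x\uparrow b}h/\psi<\infty$.

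*Proof of Proposition 4.1.* Starting at $c$ and stopping at $T_y$ shows that $h(y)\le V_1(c)(\psi+\varphi)(y)$. Conversely, $h\le K(\psi+\varphi)$ implies $V_n\le nK(\psi+\varphi)$ by Lemma 4.1(ii). Assume this from now on.

*Lower bound.* Let $T$ be a stopping time such that $X_T$ takes countably many values on $\{T<\infty\}$. For each such value $y$, choose a strategy $\boldsymbol\tau^y$ that is $\varepsilon$-optimal for $V_n(y)$. Exercise at the times $T+\tau_i^y\circ\theta_T$ on $\{T<\infty,\ X_T=y\}$, and never on $\{T=\infty\}$. The strong Markov property gives, as $\varepsilon\downarrow0$,
$$\sup_{\boldsymbol\tau\in\mathcal S^n_T}\mathbb E_xR(\boldsymbol\tau)\ge\mathbb E_xe^{-\beta T}V_n(X_T).\tag{8}$$
Taking $T=T_l\wedge T_r$, we get $V_n\in\mathcal C$ from Lemma 4.1(i). In particular, $V_n$ is continuous and $h_{n+1}$ is well defined.

Next let $S_k=\inf\{t\ge\delta:kX_t\in\mathbb Z\}$. By D.3 and the Markov property, the range of $X$ on $[\delta,\delta+s]$ is a nondegenerate interval for every $s>0$. Hence $S_k\to\delta$. Use one right at time $0$, and apply (8) with $T=S_k$ to the others. Fatou's lemma gives
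$$V_{n+1}(x)\ge h(x)+\liminf_k\mathbb E_xe^{-\beta S_k}V_n(X_{S_k})\ge h_{n+1}(x).$$

*Upper bound.* We claim that
$$\mathbb E_xR(\boldsymbol\tau)\le\mathbb E_xe^{-\beta\sigma}V_n(X_\sigma),\qquad\sigma\in\mathcal S,\quad \boldsymbol\tau\in\mathcal S^n_\sigma.\tag{9}$$
This is trivial for $n=0$. Assume it for $n$, let $\boldsymbol\tau\in\mathcal S^{n+1}_\sigma$, and let $U\in\mathcal C$ majorize $h_{n+1}$. Apply (9) at $\tau_1+\delta$, then the strong Markov property at $\tau_1$, and then Lemma 4.1(ii):
$$\begin{aligned}\mathbb E_xR(\boldsymbol\tau)&\le\mathbb E_x\big[Y(\tau_1)+e^{-\beta(\tau_1+\delta)}V_n(X_{\tau_1+\delta})\big]\\
&=\mathbb E_xe^{-\beta\tau_1}h_{n+1}(X_{\tau_1})\le\mathbb E_xe^{-\beta\sigma}U(X_\sigma).\end{aligned}$$
The lower bound allows the choice $U=V_{n+1}$, which proves (9) for $n+1$. With $\sigma=0$, the same inequalities give
$$V_{n+1}(x)\le\sup_{\rho\in\mathcal S}\mathbb E_xe^{-\beta\rho}h_{n+1}(X_\rho)\le U(x).$$
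This proves minimality, and the choice $U=V_{n+1}$ proves (7). ∎

**Corollary 4.1.** *Assume that $h\le K(\psi+\varphi)$. Suppose that, for $m=1,\dots,n$, a stopping time $\sigma_m$ satisfies $V_m(x)=\mathbb E_xe^{-\beta\sigma_m}h_m(X_{\sigma_m})$ for all $x$. Put*
$$\rho_1=0,\qquad\tau_i=\rho_i+\sigma_{n-i+1}\circ\theta_{\rho_i},\qquad\rho_{i+1}=\tau_i+\delta\qquad(1\le i\le n).$$
*Then $(\tau_1,\dots,\tau_n)$ attains $V_n(x)$ for every $x$.*

*Proof.* The strong Markov property at $\rho_i$ and at $\tau_i$ gives
$$\mathbb E_xe^{-\beta\rho_i}V_{n-i+1}(X_{\rho_i})=\mathbb E_xY(\tau_i)+\mathbb E_xe^{-\beta\rho_{i+1}}V_{n-i}(X_{\rho_{i+1}}).$$
All terms are finite, and the sum over $i$ telescopes. ∎

In [3, Proposition 5.4], $\sigma_m$ is the entrance time of $\{V_m=h_m\}$, and its optimality is likewise a hypothesis. Whether it holds is a one-stop question, settled in [7, Propositions 5.13 and 5.14], which we do not revisit.

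**5. An example.** Let $dX_t=X_t(\beta\,dt+\eta\,dB_t)$ on $(0,\infty)$ and $h(x)=(x-L)^+$, where $B$ is a Brownian motion and $\eta,L>0$. With $c=1$, we have $\psi(x)=x$ and $\varphi(x)=x^{-2\beta/\eta^2}$.

Suppose that $V_n(x)=nx$, as is true for $n=0$. Then $h_{n+1}(x)=(x-L)^++nx\le(n+1)x$. Letting $x\to\infty$ shows that every majorant $A\psi+A'\varphi$ of $h_{n+1}$ with $A,A'\ge0$ has $A\ge n+1$. Members of $\mathcal C$ are infima of such functions, so Proposition 4.1 gives $V_{n+1}(x)=(n+1)x$.

Here $Y(t)\to0$ almost surely, while $\mathbb E_xY(t)\to x$. Thus even the perpetual call has a reward that satisfies the assumptions of §3 without being uniformly integrable.
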